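# Combinatorial Multi-armed Bandit with Probabilistically Triggered Dependent Arms: A Sharp Threshold for Learning without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarıtaç and Tekin (2017) showed that a greedy learner has bounded regret in a combinatorial bandit if every action triggers every arm with probability at least $p^*>0$. For coverage rewards, their result needs independent arms. We allow arbitrary dependence and find a sharp threshold at $p^*=1/2$. If $p^*\ge1/2$ and the arms are triggered by any monotone process, such as a cascade on an arbitrary network, a greedy learner has bounded gap-dependent regret and $O(\sqrt{T\log|\mathcal S|})$ gap-independent regret, where $\mathcal S$ is the action set. If $p^*<1/2$, no algorithm guarantees $\sqrt T$ regret with a constant polynomial in the number of arms. For triggering by independent sources, the optimal exponent of $T$ is then $1-p^*/(2-2p^*)$, and the greedy learner attains it. For the particular objective of Sarıtaç and Tekin, in which word of mouth also earns reward, exploration improves this exponent for every $p^*<1/2$ and restores $\sqrt T$ regret for $p^*\ge3/8$.

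**Keywords:** Combinatorial Multi-armed Bandit, Probabilistically Triggered Arms, Dependent Arms, Bounded Regret, Population Recovery.

## 1 Introduction

A learner in a multi-armed bandit problem sees only the consequences of its own choices, so it must usually give up some reward to gather information (Lai and Robbins 1985). In the combinatorial multi-armed bandit (CMAB), an action involves many arms. With probabilistically triggered arms (PTAs), it also reveals a random set of further arms (Chen et al. 2016b).

Sarıtaç and Tekin (2017) observed that these extra observations can replace exploration. If all arm triggering probabilities (ATPs) are at least $p^*>0$, every sample mean converges whatever the learner does, and greedy play has bounded regret. Their application is movie recommendation. The reward counts the users attracted by at least one movie, and users hear of unrecommended movies by word of mouth.

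This argument needs the expected reward to be a function of the means. In the movie problem, that amounts to assuming that a user's reactions to different movies are independent. Dependence, however, is the reason to diversify a list of recommendations, and ignoring it can cause linear regret (Section 6). With dependent arms, the value of $k$ movies is a property of their joint distribution. Word of mouth may reveal all $k$ reactions together with probability only $(p^*)^k$, so it is no longer clear that positive ATPs are of any use.

We show that they are, and that the role of exploration changes at $p^*=1/2$. Our contributions are as follows.

- We construct an unbiased estimate of coverage, with values $\pm1$, from a single epoch. It works for every monotone triggering process with $p^*\ge1/2$, however strongly the triggers are correlated (Theorem 1).
- We prove that a greedy learner then has the regret rates of full information. For triggering by independent sources, we prove bounded regret for every $p^*>0$. The bounds depend on the problem size only through $\log|\mathcal S|$ (Theorem 2).
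- We prove that no algorithm has better exponents, even on instances with $O(\log^2T)$ arms, and that monotonicity cannot be dropped (Theorem 3).
- When word of mouth also earns reward, we give an exploring algorithm whose worst-case exponent beats that of every passive learner for all $p^*<1/2$ (Theorems 4 and 5).

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 present the algorithms and their guarantees. Section 6 gives examples and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

The CMAB with PTAs is due to Chen et al. (2016b), and Wang and Chen (2017) removed a factor $1/p^*$ from its logarithmic regret bounds. Both assume that the means determine the expected reward. Chen et al. (2016a) allow more general rewards but keep the arms independent. Bounded regret from free observations is studied by Sarıtaç and Tekin (2017) and, for ordinary bandits, by Degenne et al. (2018).

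For coverage with arbitrary preferences, Radlinski et al. (2008) and Streeter and Golovin (2008) obtain polynomial regret bounds against a $1-1/e$ fraction of the optimum. Competing with the optimum is much harder. Simchowitz et al. (2016) and Chen et al. (2021) construct dependent arms that force a learner to search essentially all subsets. These models have no free observations. Our lower bound shares their idea of hiding the best action in a high-order interaction.

Technically, the closest work is on *lossy population recovery* (Dvir et al. 2012; Moitra and Saks 2013). There one estimates the probability of the all-zero string when each bit is revealed independently with probability $p$. Dvir et al. noted that a bounded unbiased estimator exists for $p\ge1/2$. Polyanskiy et al. (2017) showed that accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-2\max\{1,(1-p)/p\}})$ samples; see also De et al. (2017).

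Thus the threshold and the exponent are known for passive estimation with independent erasures, and our Lemmas 1 and 2 are explicit versions of constructions of Polyanskiy et al. The new parts are the treatment of dependent triggers, the lower bound against learners that choose what to observe, and the exploring algorithm. We also use monotone couplings as in Poisson approximation (Barbour et al. 1992), and optimistically biased loss estimates in the spirit of Kocák et al. (2014).

**Table 1.** Regret bounds for coverage rewards that are polynomial in the number of arms.

| Work | Arms | Free observations | Benchmark | Gap-dependent | Gap-independent |
|---|---|---|---|---|---|
| Wang and Chen (2017) | independent | not needed | oracle's ratio | $O(\log T)$ | $\tilde O(\sqrt T)$ |
| Sarıtaç and Tekin (2017) | independent | $p^*>0$ | oracle's ratio | $O(1)$ | $O(\sqrt T)$ |
| Radlinski et al. (2008) | arbitrary | not needed | $1-1/e$ | – | $O(\sqrt T)$ |
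| Theorem 2 | arbitrary | monotone, $p^*\ge1/2$ | optimum | $O(1)$ | $O(\sqrt T)$ |
| Theorem 2 | arbitrary | independent sources, $p^*<1/2$ | optimum | $O(1)$ | $O(T^{1-p^*/(2-2p^*)})$ |

## 3 Problem Formulation

There are $m$ arms with binary states and a finite set $\mathcal S$ of at least two actions. Let $X^{(t)}\subseteq[m]$ be the set of arms in state 1 at epoch $t$. These sets are i.i.d. with an unknown and unrestricted distribution $D$.

At epoch $t$ the learner selects $S_t\in\mathcal S$. A set $\tau_t\subseteq[m]$ is drawn from a known distribution $D^{\rm trig}(S_t)$, independently of $X^{(t)}$. The learner observes $\tau_t$ and $X^{(t)}\cap\tau_t$. We write $p_i(S)$ for the probability that action $S$ triggers arm $i$.

Each action has a random set $B_S\subseteq[m]$ with known distribution. Its expected reward is
$$r(S)=\Pr(X\cap B_S\neq\emptyset),$$
where $X\sim D$ is independent of $B_S$. Let $\mathrm{gap}(S)=\max_{S'}r(S')-r(S)$, and let $\nabla_{\min}$ be the smallest positive gap. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\mathrm{gap}(S_t)$.

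**Assumption 1 (positive ATPs).** $p_i(S)\ge p^*>0$ for all $i$ and $S$.

**Assumption 2 (monotone triggering).** For every $S$, every arm $i$ and every family $\mathcal U$ closed under supersets, $\tau\sim D^{\rm trig}(S)$ satisfies
$$\Pr(\tau\in\mathcal U\mid i\in\tau)\ge\Pr(\tau\in\mathcal U).$$

Increasing events in a product space are positively correlated (Harris 1960). Hence Assumption 2 holds whenever $\tau$ is an increasing function of independent variables. This covers word of mouth that spreads by an independent cascade or a linear threshold process on any network.

We say that triggering is *by independent sources* if, for each action, $\tau$ is the union of the active members of a known list of sets, and these sets are active independently. For example, a source may be a review that mentions several movies. Sources may overlap arbitrarily.

**The movie problem.** The arms are the edges of a bipartite graph of movies and users. An action recommends $k$ movies, and we identify it with the set $S$ of their edges. We have $\tau=S\cup W$, where the word-of-mouth set $W$ contains each arm independently with probability $p^*$. This is triggering by independent sources. Let $U$ be the set of edges of a uniformly random user. We consider two objectives.

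- The *click objective*, $B_S=S\cap U$, is the fraction of users attracted by a recommended movie.
- The *audience objective*, $B_S=(S\cup W)\cap U$, also counts users attracted through word of mouth. Up to normalization, it is the objective of Sarıtaç and Tekin (2017).

A learner is *passive* if the only data it uses are the pairs $(W_t,X^{(t)}\cap W_t)$.

Throughout, $\Lambda=\ln(2|\mathcal S|)$ and $p=\min\{p^*,1/2\}$. For $q\in(0,1/2]$, let
$$\rho(q)=\frac{1-q}{q},\qquad\theta(q)=\frac1{2\rho(q)}=\frac{q}{2(1-q)}.$$
We abbreviate $\theta=\theta(p)$. The positive constants $c$ and $C$ depend only on $p$.

## 4 Learning Algorithms

Both algorithms use a complex measure $\Gamma_{q,\epsilon}$ on the unit circle, defined for $q\in(0,1/2]$ and $\epsilon\in(0,1]$. For $q=1/2$ it is the unit mass at $-1$. For $q<1/2$ it has density $G(\bar s)$ with respect to the uniform distribution of $s$, where
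$$G(u)=\frac{1-\epsilon^{\,2(1+\rho u)/(1-u)}}{1+\rho u},\qquad\rho=\rho(q).$$

### 4.1 Peel-Greedy

The first algorithm counts the observed arms in state 1 while discounting those that were triggered for a common reason. After examining an arm, it discards observations so that the remainder looks as if that arm had not been triggered.

Fix the action played and an arm $i$ with $p_i(S)<1$. By Assumption 2, every family closed under supersets is at least as likely given $i\in\tau$ as given $i\notin\tau$. By the theorem of Strassen (1965), the two conditional distributions therefore have a coupling $(\tau^+,\tau^-)$ with $\tau^-\subseteq\tau^+$. To *remove* $i$ from a current set $\tau\ni i$, replace $\tau$ by a draw of $\tau^-$ given $\tau^+=\tau$. If $p_i(S)=1$, replace $\tau$ by $\emptyset$.

For independent sources we use a specific rule. We first draw the set of active sources from its conditional distribution given the observed $\tau$. To remove $i$, we deactivate every source containing $i$ and recompute the union.

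**Procedure** $\mathrm{Peel}(S,\tau,Y)$

1. Set $N=0$.
2. For each $i\in Y$ in increasing order, if $i$ is in the current $\tau$, remove $i$ and increase $N$ by one with probability $p/p_i(S)$.
3. Return $N$.

**Algorithm 1** Peel-Greedy. Choose $S_1$ arbitrarily. For $t=1,2,\dots$:

1. Play $S_t$ and observe the feedback.
2. For each $S\in\mathcal S$, draw a fresh $B_S$ and set $N_t(S)=\mathrm{Peel}(S_t,\tau_t,X^{(t)}\cap\tau_t\cap B_S)$.
3. Set $\epsilon_t=\min\{1,(\Lambda/t)^\theta\}$ and $g_t(n)=\int s^n\,\Gamma_{p,\epsilon_t}(ds)$.
4. Let $S_{t+1}$ maximize $\hat r_t(S)=1-\frac1t\sum_{j\le t}g_t(N_j(S))$.

For $p^*\ge1/2$, this is simply $g_t(n)=(-1)^n$. In the movie problem the algorithm can be run on $W_t$ in place of $\tau_t$, and it is then passive.

### 4.2 Overlap-EW

The second algorithm is for the audience objective with $p=p^*<1/2$ and a known horizon $T\ge\Lambda$. It draws $S_t$ from exponential weights $\pi_t$. It then uses the overlap of $S_t$ with each other action to reduce the bias of that action's estimate.

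Let
$$p'=\begin{cases}1/2&\text{if }p\ge3/8,\\5p/4&\text{if }p<3/8.\end{cases}$$
Set $\kappa=\sqrt{\Lambda/T}$, $\epsilon=(\Lambda/T)^{\theta(p')}$ and $\Gamma=\Gamma_{p',\epsilon}$, and let $K$ be the total variation of $\Gamma$. For $|s|=1$ put
$$z=1-p'+p's,\qquad b=\tfrac14\min\{p,\tfrac38\}(1-s)^2,\qquad\beta=|b|\le p,$$
$$v=z+b,\qquad y=1-\frac{1-v}{p}.$$
For a set $A$ of arms, let $\pi_t[A]=\sum_{S\supseteq A}\pi_t(S)$.

**Algorithm 2** Overlap-EW. Let $\pi_1$ be uniform. For $t=1,\dots,T$:

1. Play $S_t\sim\pi_t$. Draw $U$ and set $Y=X^{(t)}\cap\tau_t\cap U$.
2. For each $S$, with $I=Y\cap S\cap S_t$, define
$$e_s(S)=\mathbf 1\{Y\subseteq S\cup S_t\}\,y^{|(Y\cap S)\setminus S_t|}(1-p)^{|(Y\cap S_t)\setminus S|}\sum_{A\subseteq I:\ \pi_t[A]\ge\kappa}\frac{(-b)^{|A|}v^{|I\setminus A|}}{\pi_t[A]}.$$
3. Let $A'$ be a random subset of $Y$ that independently keeps arms in $S_t$ with probability $\beta$ and other arms with probability $\beta/p$. Let $a_s(S)$ be the probability, over $A'$, that $A'\subseteq S$ and $\pi_t[A']<\kappa$.
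4. Set $\hat\ell_t(S)=\mathrm{Re}\int e_s(S)\,\Gamma(ds)-\int a_s(S)\,|\Gamma|(ds)$.
5. Set $\pi_{t+1}(S)\propto\pi_t(S)\exp(-\kappa\hat\ell_t(S)/(2K))$.

Our guarantees are statistical. Both algorithms enumerate $\mathcal S$, and a general coupling may be expensive to compute. Exact maximum coverage is NP-hard even when $D$ is known.

## 5 Regret Analysis

The key theorem describes the output of Peel. It holds whichever action is played.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $S\in\mathcal S$ and $Z\subseteq[m]$, draw $\tau\sim D^{\rm trig}(S)$, and let $N=\mathrm{Peel}(S,\tau,Z\cap\tau)$.*

*(a) If $p^*\ge1/2$, then $\mathbb E(-1)^N=\mathbf 1\{Z=\emptyset\}$.*

*(b) For triggering by independent sources, $N$ is distributed as $\mathrm{Bin}(L,p)$ for a random integer $L$, where $L=0$ if $Z=\emptyset$ and $L\ge1$ otherwise.*

### 5.1 Regret Analysis for Peel-Greedy

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $p^*\ge1/2$ or that triggering is by independent sources. For every $D$ and $T$, Peel-Greedy satisfies*
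$$\mathrm{Reg}(T)\le C\min\left\{\frac{\Lambda}{\nabla_{\min}^{1/\theta-1}},\ \Lambda^\theta T^{1-\theta}\right\}.$$
*In particular, for $p^*\ge1/2$ its regret is at most a universal constant times $\min\{\Lambda/\nabla_{\min},\sqrt{\Lambda T}\}$.*

Below $1/2$ the rate deteriorates, and one might expect exploration to repair it. In general it cannot.

**Theorem 3.** *Fix $\delta>0$.*

*(a) Let $p^*<1/2$. For all large $T$ there is a movie problem with the click objective, $O(\log^2T)$ arms and all $k$-sets of movies as actions, with the following property. For every algorithm there is a $D$ such that*
$$\nabla_{\min}\ge T^{-\theta-\delta}\quad\text{and}\quad\mathrm{Reg}(T)\ge T\nabla_{\min}/3.$$

*(b) If $W$ may have dependent coordinates and Assumption 2 is dropped, the same holds for every $p^*<1$ with $\theta$ replaced by $0$.*

In part (a), the regret is at least $\frac13\max\{T^{1-\theta-\delta},\nabla_{\min}^{1-1/(\theta+\delta)}\}$, and the construction has $m=O(\log^2(1/\nabla_{\min}))$. Hence neither exponent in Theorem 2 can be improved, even at the price of a factor polynomial in $m$. In particular, regret $\mathrm{poly}(m,\Lambda)\sqrt T$ is achievable for all problems satisfying Assumptions 1 and 2 if and only if $p^*\ge1/2$.

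### 5.2 Regret Analysis for Overlap-EW

The hard instances above contain many decoy movies that a user likes. Under the audience objective, word of mouth almost always attracts such a user. This limits the number of useful decoys and makes exploration worthwhile.

**Theorem 4.** *In the movie problem with the audience objective and $p^*<1/2$, Overlap-EW satisfies*
$$\mathrm{Reg}(T)\le C\Lambda^{\theta(p')}T^{1-\theta(p')}$$
*for every action set and every $D$. For $p^*\ge3/8$ this is $O(\sqrt{\Lambda T})$.*

**Theorem 5.** *Consider the audience objective, and let $T$ be large.*

*(a) For $p^*<1/2$ there is a problem with four actions in which every passive learner has regret at least $cT^{1-\theta}/\ln^4T$ for some $D$.*

*(b) For $p^*\le0.05$ there is a problem with one user and $O(\log T)$ movies in which every learner has regret at least $cT^{1-\theta_0}$ for some $D$, where $\theta_0=\min\{0.49,\ \ln4/\ln(1/(2p^*))\}$.*

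Since $p'>p$, passive learning has a suboptimal worst-case exponent for every $p^*<1/2$. For $p^*\ge1/2$ it already attains the full-information rate, by Theorem 2. Part (b) shows that exploration cannot remove the cost of dependence when word of mouth is weak.

## 6 Illustrative Results

### 6.1 Means Are Not Enough

Take one user, three movies and $k=2$. With probability $0.6$ the user likes exactly movies 1 and 2, and otherwise only movie 3. Under the audience objective, the formula for independent arms predicts a miss probability of $0.16(1-0.4p^*)$ for $\{1,2\}$ and $0.24(1-0.6p^*)$ for $\{1,3\}$.

A learner that estimates the means consistently and maximizes this formula settles on $\{1,2\}$. Its true reward is $0.6+0.4p^*$, whereas $\{1,3\}$ earns $1$. At $p^*=0.05$, the default value of Sarıtaç and Tekin, even the $(1-1/e)$-approximation regret is linear.

### 6.2 Regret Exponents

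**Table 2.** Exponents of $T$ in the movie problem.

| $p^*$ | $0.05$ | $1/4$ | $3/8$ | $\ge1/2$ |
|---|---|---|---|---|
| Click objective, best learner | $37/38$ | $5/6$ | $7/10$ | $1/2$ |
| Audience objective, best passive learner | $37/38$ | $5/6$ | $7/10$ | $1/2$ |
| Audience objective, upper bound with exploration | $29/30$ | $17/22$ | $1/2$ | $1/2$ |

### 6.3 Other Rewards and Adversarial States

Theorem 2 also covers states $x_i\in[0,1]$ with reward $\max_{i\in B_S}x_i$. The learner draws a uniform threshold in each epoch and lets $X$ be the set of arms above it.

Theorem 1 holds for each fixed $Z$. For $p^*\ge1/2$, exponential weights with the losses $(-1)^{N_t(S)}$ therefore has expected regret at most $\sqrt{2T\ln|\mathcal S|}$ on every fixed sequence of states.

## 7 Conclusion

Positive ATPs make coverage learnable without any assumption on the joint distribution of the arms. For monotone triggering with $p^*\ge1/2$, a greedy learner attains the full-information rates. Below $1/2$, dependence has an unavoidable cost, and whether exploration reduces it depends on whether word of mouth earns reward.

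Two questions remain open. For $p^*<1/2$, we have not extended Theorem 2 from independent sources to all monotone triggering processes. For the audience objective with $p^*<3/8$, our upper and lower bounds for exploring learners do not match.

## 8 Appendix

### 8.1 Preliminaries

**Lemma 1.** *The measure $\Gamma_{q,\epsilon}$ has total variation at most $K_q\epsilon^{1-\rho(q)}$, where $K_q$ depends only on $q$. For all integers $n\ge0$,*
$$\left|\int(1-q+qs)^n\,\Gamma_{q,\epsilon}(ds)-\mathbf 1\{n=0\}\right|\le\epsilon.$$

*Proof.* The case $q=1/2$ is immediate. Let $q<1/2$, so that $\rho>1$.

On the unit disc, $\mathrm{Re}\frac1{1-u}\ge\frac12$, and so $\mathrm{Re}\frac{1+\rho u}{1-u}\ge\frac{1-\rho}2$. The singularity of $G$ at $-1/\rho$ is removable. Hence $G$ is bounded and analytic on the disc, and $|G|\le2\epsilon^{1-\rho}/(\rho-1)$ on the circle. This proves the first claim.

By Cauchy's formula and dominated convergence, $\int s^j\,d\Gamma_{q,\epsilon}$ is the $j$th Taylor coefficient of $G$, which is real. For $|x|<1$, put $u=qx/(1-(1-q)x)$. The binomial expansion gives
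$$\sum_nx^n\int(1-q+qs)^n\,d\Gamma_{q,\epsilon}=\frac{G(u)}{1-(1-q)x}=1-\epsilon^{2/(1-x)}.$$
Here we used $1+\rho u=1/(1-(1-q)x)$ and $(1+\rho u)/(1-u)=1/(1-x)$. The function $\epsilon^{2/(1-x)}$ has modulus at most $\epsilon$ on the disc, so its Taylor coefficients do too. ∎

The lower bounds use *blocks*. A block consists of independent random sets $X,W\subseteq[n]$ and a function $\phi=\phi(X)$ with $|\phi|\le1$ and $\mathbb E\phi=0$. Its *signal* is $\mathbb E[\phi\mathbf 1\{X=\emptyset\}]$. Its *leakage* is $\mathbb E[\mathbb E(\phi\mid W,X\cap W)^2]$.

**Lemma 2.** *Let $W$ contain each arm independently with probability $p<1/2$. For every $\eta\in(0,1/4]$ there is a block with leakage at most $\eta$, signal at least $c\eta^\theta/\ln(1/\eta)$, and $\Pr(X=\emptyset)\ge c/\ln(1/\eta)$.*

*Proof.* Let $\rho=\rho(p)$, $\lambda=1/p+\theta\ln(1/\eta)>2$ and $\zeta=1-1/\lambda$. Define
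$$f(u)=(1-u)\exp\Big(-\lambda\frac{1+\zeta u}{1-\zeta u}\Big)=\sum_jf_ju^j.$$
For $|u|<1/\zeta$ we have $|f(u)|\le3$, so $|f_j|\le3\zeta^j$.

Let $\Pr(N=j)=\zeta^j/\lambda$ for $j\ge0$, and let $\phi=f_N/(3\zeta^N)$. Then $|\phi|\le1$ and $\mathbb E[\phi u^N]=f(u)/(3\lambda)$. Taking $u=1$ and $u=0$ gives
$$\mathbb E\phi=0,\qquad\mathbb E[\phi\mathbf 1\{N=0\}]=\frac{e^{-1/p}\eta^\theta}{3\lambda}.$$
Also $\Pr(N=0)=1/\lambda$.

Let $N'\sim\mathrm{Bin}(N,p)$. It is geometric with ratio $\xi=p\zeta/(1-\zeta+p\zeta)$, and $1-\xi\ge1/\lambda$. Moreover $\mathbb E[\phi s^{N'}]=f(1-p+ps)/(3\lambda)$. By Parseval's identity,
$$\mathbb E[\mathbb E(\phi\mid N')^2]=\sum_j\frac{\mathbb E[\phi\mathbf 1\{N'=j\}]^2}{(1-\xi)\xi^j}\le\frac1{9\lambda}\max_{|s|=\xi^{-1/2}}|f(1-p+ps)|^2.$$
On this circle, $x=\zeta(1-p+ps)$ lies in the disc with center $a=\zeta(1-p)$ and radius $p\zeta/\xi=1-a$. There,
$$\mathrm{Re}\frac{1+x}{1-x}\ge\frac a{1-a}\ge\rho-\frac{\rho}{\lambda p}.$$
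Thus $|f(1-p+ps)|\le3e^{-\lambda\rho+\rho/p}=3\sqrt\eta$, and $\mathbb E[\mathbb E(\phi\mid N')^2]\le\eta/2$.

Now let $X$ be a uniform subset of $[n]$ of size $\min\{N,n\}$. By symmetry, conditioning $\phi$ on $(W,X\cap W)$ is the same as conditioning on $(|W|,|X\cap W|)$. Given $N$ and $|W|$, the variable $|X\cap W|$ is hypergeometric, and $|W|/n\to p$ in probability. Hence the total variation distance between $(N,|W|,|X\cap W|)$ and $(N,|W|,N')$ tends to zero as $n\to\infty$. In the second triple, $|W|$ is independent of $(N,N')$.

For any observation $O$,
$$\mathbb E[\mathbb E(\phi\mid O)^2]=\sup_{|\psi|\le1}\mathbb E[2\phi\psi(O)-\psi(O)^2].$$
This quantity changes by at most four times the total variation distance, so the leakage is at most $\eta$ for large $n$. Finally, replace $\phi$ by $\mathbb E(\phi\mid X)$, which changes neither signal nor leakage. ∎

Take $h$ groups of $M$ independent copies of a block. For $J\in[M]^h$, let $D_J$ be the distribution of their states with density
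$$1-\frac12\prod_{g=1}^h\phi(X_{g,J_g})$$
relative to the product distribution. The sets $W$ remain independent of the states. Let $S_J$, $J\in[M]^h$, be distinct actions.

**Lemma 3.** *Suppose that in each epoch the learner sees $(W,X\cap W)$ for every block, and all states in at most $k$ blocks chosen before that epoch. Suppose that the leakage is at most $\eta$, that $M^h\ge4$, and that $T\le(\eta+k/(hM))^{-h}$. Then for some $J$, the expected number of epochs with $S_t\ne S_J$ under $D_J$ is at least $T/3$.*

*Proof.* Let $P_0$ and $P_J$ be the laws of the interaction under the product distribution and under $D_J$. In an epoch with chosen blocks $\mathcal I$, the likelihood ratio of the observation is $1-x$, where
$$x=\frac12\prod_g\mathbb E\big(\phi(X_{g,J_g})\mid\text{the observation of that block}\big).$$
Under $P_0$ the factors are independent and centered. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, the relative entropy contributed by this epoch is at most
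$$\mathbb Ex^2\le\frac14\prod_g\big(\eta+\mathbf 1\{(g,J_g)\in\mathcal I\}\big).$$
By the AM–GM inequality, the average of this over $J$ is at most $\frac14(\eta+k/(hM))^h$.

By the chain rule, the average of $\mathrm{KL}(P_0\|P_J)$ is at most $1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/\sqrt8$. So the expected fraction of epochs with $S_t=S_J$ under $P_J$, averaged over $J$, is at most $M^{-h}+1/\sqrt8<2/3$. ∎

### 8.2 Proof of Theorem 1

The current set $\tau$ only shrinks during Peel. Scanning $Z\cap\tau$ therefore gives the same output as scanning all of $Z$, and we analyze the latter. If $Z=\emptyset$, then $N=0$. Otherwise, write $Z=\{i_1<\dots<i_n\}$.

(a) Let $\tau'$ be the current set after the step for $i_1$, and let $N_1$ be the increment in that step. Suppose that $p_{i_1}(S)<1$. If $i_1\notin\tau$, then $\tau'=\tau$. If $i_1\in\tau$, removal gives $\tau'$ the distribution of $\tau$ conditioned on $i_1\notin\tau$. So $\tau'$ has the same distribution in both cases, and it is independent of $N_1$. This is also true if $p_{i_1}(S)=1$, since then $\tau'=\emptyset$.

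The rest of the count depends only on $\tau'$ and fresh randomness. Hence $N-N_1$ is independent of $N_1$. Since $\Pr(N_1=1)=p=1/2$,
$$\mathbb E(-1)^N=\mathbb E(-1)^{N_1}\cdot\mathbb E(-1)^{N-N_1}=0.$$
For the removal rule used with independent sources, the claim follows from (b).

(b) Let $\mathcal F_j$ be the set of sources that contain $i_j$ but none of $i_1,\dots,i_{j-1}$. When the scan reaches $i_j$, every source containing an earlier element is inactive, and all other sources are unchanged. So $i_j$ is in the current set exactly when some source in $\mathcal F_j$ was initially active.

The sets $\mathcal F_j$ are disjoint, so these events are independent. Their probabilities are $c_jp_{i_j}(S)$, with $c_j\in[0,1]$ and $c_1=1$. Thus $N$ is a sum of independent $\mathrm{Bernoulli}(c_jp)$ variables. It has the law $\mathrm{Bin}(L,p)$, where $L\ge1$ is a sum of independent $\mathrm{Bernoulli}(c_j)$ variables. ∎

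### 8.3 Proof of Theorem 2

Let $\rho=\rho(p)$ and fix $t\ge\Lambda$, so that $t\epsilon_t^{2\rho}=\Lambda$. Apply Theorem 1 with $Z=X^{(j)}\cap B_S$, and then Lemma 1. Given the past, $g_t(N_j(S))$ has mean within $\epsilon_t$ of $1-r(S)$. Its modulus is at most $K_p\epsilon_t^{1-\rho}$. The Azuma–Hoeffding inequality and a union bound give, for $x\ge\sqrt2$,
$$\Pr\Big(\max_S|\hat r_t(S)-r(S)|>(1+K_px)\epsilon_t\Big)\le2|\mathcal S|e^{-\Lambda x^2/2}\le e^{1-x^2/2}.$$
The gap of $S_{t+1}$ is at most twice this maximum. Integrating the tail gives
$$\mathbb E\,\mathrm{gap}(S_{t+1})\le C(\Lambda/t)^\theta,\qquad\mathbb E\,\mathrm{gap}(S_{t+1})^{2/\theta}\le C(\Lambda/t)^2.$$
These bounds hold trivially for $t<\Lambda$. Summing the first gives $\mathrm{Reg}(T)\le C\Lambda^\theta T^{1-\theta}$.

Let $t_0=\lceil\Lambda\nabla_{\min}^{-1/\theta}\rceil$. By the bound just proved, the first $t_0$ epochs cost at most $C\Lambda\nabla_{\min}^{1-1/\theta}$. Every action satisfies $\mathrm{gap}(S)\le\nabla_{\min}^{1-2/\theta}\mathrm{gap}(S)^{2/\theta}$. So the later epochs cost at most
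$$C\nabla_{\min}^{1-2/\theta}\Lambda^2/t_0\le C\Lambda\nabla_{\min}^{1-1/\theta}.\qquad∎$$

### 8.4 Proof of Theorem 3

(a) By Lemma 2, we can fix $\eta\le1/4$ and a block on $n$ arms with leakage at most $\eta$ and signal $\epsilon\ge(2\eta)^{\theta+\delta/2}$. These choices do not depend on $T$. Set
$$M=\lceil n/\eta\rceil,\qquad h=\left\lceil\frac{\ln T}{\ln(1/(2\eta))}\right\rceil,\qquad k=nh.$$
There are $hM$ blocks of $n$ movies each. One main user is joined to all movies, and these edges have distribution $D_J$. For each pair of movies in different blocks, there is an auxiliary user who is joined to these two movies and always likes both. The number $n_u$ of users and the number of arms are $O(h^2)$.

An action with $k_j$ movies in block $j$ attracts
$$kn(hM-1)-\tfrac12\Big(k^2-\sum_jk_j^2\Big)$$
auxiliary users. This integer is maximized exactly by the unions of $h$ whole blocks.

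Let $S_J$ be the union of the blocks $(g,J_g)$, and let $q_0=\Pr(X=\emptyset)$ for one block. Under $D_J$, a union $S$ of $h$ blocks attracts the main user with probability
$$1-q_0^h+\tfrac12\epsilon^h\mathbf 1\{S=S_J\},$$
because any block of $S_J$ outside $S$ contributes a factor $\mathbb E\phi=0$. Every other action loses at least one auxiliary user, so it is no better than these unions.

Hence $S_J$ is the unique optimal action and $\nabla_{\min}=\epsilon^h/(2n_u)$. Since $(2\eta)^h\ge2\eta/T$, this is at least $T^{-\theta-\delta}$ for large $T$.

An action meets at most $k$ blocks, and the auxiliary users reveal nothing about $J$. Moreover, $\eta+k/(hM)\le2\eta$ and $T\le(2\eta)^{-h}$. Lemma 3 gives regret at least $T\nabla_{\min}/3$ for some $J$.

(b) Take $n\ge1/(1-p^*)$. Let $W$ omit one uniformly random arm from each block, independently across blocks, and contain all other arms. Then Assumption 1 holds. Let $X$ be a uniform subset of $[n]$ and let $\phi=(-1)^{|X|}$. This block has signal $2^{-n}$ and leakage $0$. Choose $\eta\le1/4$ with $2^{-n}\ge(2\eta)^{\delta/2}$ and repeat the proof of (a). ∎

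### 8.5 Proof of Theorem 4

We first check the parameters.

**Lemma 4.** *For $|\Gamma|$-almost every $s$ there is a $w\in(0,1)$ such that*
$$1-p+p|y|^2\le1-w\qquad\text{and}\qquad\frac{\beta^2}w+\frac{|v|^2}{1-w}\le1.\tag{1}$$
*Consequently $|y|\le1$ and $\beta+|v|\le1$.*

*Proof.* Note that $p|y|^2=|v-1+p|^2/p$.

If $p\ge3/8$, then $s=-1$ and $b=v=3/8$. Take $w=1/5$. The first inequality holds because $p-p|y|^2=\frac54-\frac{25}{64p}\ge\frac5{24}$. The left side of the second is $225/256$.

If $p<3/8$, then $\Gamma$ has a density, so we may assume $d=|1-s|^2\in(0,4]$. Since $(1-s)^2=-sd$, we have
$$\beta=\frac{pd}4,\qquad v=1-p'+\frac{p(5-d)}4s.$$
For real $x_1,x_2$, we have $|x_1+x_2s|^2=(x_1+x_2)^2-x_1x_2d$. This gives $p|y|^2=p-3\beta/4$ and
$$|v|^2=(1-\beta)^2-(1-p')(5-d)\beta\le(1-\beta)^2-\frac\beta{12}=\Big(1-\frac{3\beta}4\Big)\Big(1-\frac{4\beta}3\Big).$$
So (1) holds with $w=3\beta/4$.

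The first inequality in (1) implies $|y|\le1$. The second implies $\beta+|v|\le1$ by the Cauchy–Schwarz inequality. ∎

Fix an epoch, and condition on the past and on $X=X^{(t)}\cap U$. In the next lemma, expectations are over $S_t$ and $W_t$.

**Lemma 5.** *For $|\Gamma|$-almost every $s$ and every action $S$:*

1. $|e_s(S)|\le1/\kappa$ *and* $\sum_{S'}\pi_t(S')a_s(S')\le\kappa$.
2. $\big|\mathbb Ee_s(S)-z^{|X\cap S|}(1-p)^{|X\setminus S|}\big|\le\mathbb Ea_s(S)$.
3. $\sum_{S'}\pi_t(S')\,\mathbb E|e_s(S')|^2\le1$.

*Proof.* (1) By Lemma 4, $|e_s(S)|\le(\beta+|v|)^{|I|}/\kappa\le1/\kappa$. The $\pi_t$-average of $a_s$ is the mean of $\pi_t[A']\mathbf 1\{\pi_t[A']<\kappa\}$, which is at most $\kappa$.

(2) Given $S_t$, the set $I=X\cap S\cap S_t$ is fixed. The arms of $X\setminus I$ contribute independent factors to $e_s(S)$, with the following moments.

| Position of the arm | Mean | Second moment |
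|---|---|---|
| in $S$ but not in $S_t$ | $v$ | $1-p+p\lvert y\rvert^2$ |
| in $S_t$ but not in $S$ | $1-p$ | $(1-p)^2$ |
| in neither | $1-p$ | $1-p$ |

Since $\Pr(A\subseteq S_t)=\pi_t[A]$,
$$\mathbb Ee_s(S)=\sum_{A\subseteq X\cap S:\ \pi_t[A]\ge\kappa}(-b)^{|A|}v^{|X\cap S|-|A|}(1-p)^{|X\setminus S|}.$$
Without the restriction on $\pi_t[A]$, this sum equals $z^{|X\cap S|}(1-p)^{|X\setminus S|}$. Both $|v|$ and $1-p$ are at most $1-\beta$. So the omitted terms have total modulus at most
$$\sum_{A\subseteq X\cap S:\ \pi_t[A]<\kappa}\beta^{|A|}(1-\beta)^{|X|-|A|}.$$
This equals $\mathbb Ea_s(S)$, because $A'$ contains each arm of $X$ independently with probability $\beta$.

(3) By the Cauchy–Schwarz inequality and the second part of (1), the sum in the definition of $e_s(S)$ has squared modulus at most
$$\sum_{A\subseteq I}\frac{w^{|A|}(1-w)^{|I\setminus A|}}{\pi_t[A]^2}.$$
By the first part of (1), each second moment in the table is at most $1-w$. Hence
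$$\mathbb E\big[|e_s(S)|^2\mid S_t\big]\le\sum_{A\subseteq X\cap S\cap S_t}\frac{w^{|A|}(1-w)^{|X|-|A|}}{\pi_t[A]^2}.$$
For independent $S,S_t\sim\pi_t$, the probability that $A\subseteq S\cap S_t$ is $\pi_t[A]^2$. The average of the right side is therefore at most $\sum_{A\subseteq X}w^{|A|}(1-w)^{|X|-|A|}=1$. ∎

The loss of an action is
$$\ell(S)=1-r(S)=\mathbb E\big[\mathbf 1\{X\cap S=\emptyset\}(1-p)^{|X\setminus S|}\big].$$
Write $\mathbb E_t$ for expectation given the past. Lemmas 1 and 5 give $|\hat\ell_t|\le2K/\kappa$ and
$$\mathbb E_t\hat\ell_t(S)\le\ell(S)+\epsilon,\qquad\mathbb E_t\langle\pi_t,\hat\ell_t\rangle\ge\langle\pi_t,\ell\rangle-\epsilon-2K\kappa.$$
Since $\hat\ell_t^2\le2K\int(|e_s|^2+a_s^2)\,d|\Gamma|$, they also give $\mathbb E_t\langle\pi_t,\hat\ell_t^2\rangle\le4K^2$.

The learning rate $\gamma=\kappa/(2K)$ satisfies $\gamma|\hat\ell_t|\le1$. The usual analysis of exponential weights, using $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives for every $S$
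$$\sum_t\langle\pi_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(S)\le\frac\Lambda\gamma+\gamma\sum_t\langle\pi_t,\hat\ell_t^2\rangle.$$
Taking expectations with $S$ optimal,
$$\mathrm{Reg}(T)\le\frac{2K\Lambda}\kappa+4K\kappa T+2\epsilon T=6K\sqrt{\Lambda T}+2\epsilon T.$$
By Lemma 1, $K\le K_{p'}\epsilon\sqrt{T/\Lambda}$. The regret is therefore at most $(6K_{p'}+2)\epsilon T$. ∎

### 8.6 Proof of Theorem 5

(a) Take the block of Lemma 2 with $\eta=1/T$, and call its signal $\epsilon$. Use one user, $h=1$ and $M=4$, with the four blocks as actions. For one block, put
$$q_0=\Pr(X=\emptyset),\qquad q_1=\Pr(X\cap W=\emptyset),\qquad\epsilon_1=\mathbb E[\phi\mathbf 1\{X\cap W=\emptyset\}].$$
Then $q_1\ge q_0$, and $|\epsilon_1|\le\sqrt\eta$ by the Cauchy–Schwarz inequality.

Under $D_J$, the loss of block $J$ is $(q_0-\epsilon/2)q_1^3$. The loss of every other block is $q_0(q_1-\epsilon_1/2)q_1^2$. Since $\theta<1/2$, the difference is at least
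$$\tfrac12q_0^3(\epsilon-\sqrt\eta)\ge cT^{-\theta}/\ln^4T$$
for large $T$. A passive learner satisfies the hypothesis of Lemma 3 with $k=0$, which proves the claim.

(b) Let a block be one movie, liked with probability $1/2$, and let $\phi=(-1)^{|X|}$. Its leakage is $p$. Fix $M\ge4$ and put $h=\lceil\ln T/\ln(1/(p+1/M))\rceil$. The actions are all $h$-sets of the $hM$ movies.

Under $D_J$, the loss of $S$ is
$$\ell_0\left(1-\frac12\Big(\frac p{2-p}\Big)^{|S_J\setminus S|}\right),\qquad\ell_0=\Big(\tfrac12(1-p/2)^{M-1}\Big)^h.$$
Every $S\ne S_J$ therefore has gap at least $\ell_0/3$. Lemma 3 with $k=h$ gives regret at least $T\ell_0/9\ge cT^{1-\theta_M}$, where
$$\theta_M=\frac{\ln\big(2(1-p/2)^{1-M}\big)}{\ln\big(1/(p+1/M)\big)}.$$
For $M=12$ and $p\le0.05$, we have $\theta_M\le0.972/2.014<0.49$. For $M=\lceil1/p\rceil$, Bernoulli's inequality gives $(1-p/2)^{M-1}\ge1/2$, so $\theta_M\le\ln4/\ln(1/(2p))$. Taking the better of these two choices proves the claim. ∎
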